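\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\renewcommand*\d{\mathop{}\!\mathrm{d}}
\newcommand{\ind}{\perp\mkern-10mu\perp}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}

\title{On frailty in hazard models that summarize the treatment history}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hazard models for a time-varying treatment let the past enter through a summary, such as the current level, the cumulative dose or a drug concentration. We ask when such a Markov property can hold both conditionally on an unmeasured frailty and marginally. Earlier work considered the current level only, and stated that this happens exactly when treatment and frailty do not interact on the additive hazard scale. We answer the question for a general class of finite-dimensional summaries, which includes all linear compartment models and weighted cumulative exposures with analytic coefficients. For a reversible treatment and a smooth hazard, the two properties coexist if and only if the conditional cumulative hazard is the sum of a frailty-free term and a term determined by frailty, time and the present value of the summary. Thus the only mechanisms are additivity and a generalized form of accelerated failure time. We obtain a corresponding characterization when frailty is also a confounder. For current-treatment models, we show that the earlier statement is false for every irreversible treatment process. We prove it for every reversible one, without smoothness or moment conditions, and give a quantitative version with optimal constants.
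\end{abstract}

\section{Introduction}

When treatment changes during follow-up, the hazard of an event may depend on the whole treatment history. A regression model has to compress this history into a few variables. Marginal structural Cox models often keep only the current treatment \citep{hernan2000}. If that is thought too crude, the usual remedy is to add the cumulative dose, a weighted cumulative exposure \citep{sylvestre2009}, or a concentration computed from a pharmacokinetic model. Each choice amounts to a Markov property. Biological arguments for such a property concern an individual, and are therefore conditional on unmeasured prognostic factors (frailty). The fitted model is marginal over these factors, whose distribution among survivors is shaped by past treatment.

\citet{sjolander2020} showed in discrete time that this selection generally destroys the current-treatment Markov property. \citet{knudsen2025} took up the question in continuous time. Their main theorem states that if the conditional hazard depends on current treatment only, and frailty does not affect treatment, then the marginal hazard depends on current treatment only if and only if the conditional hazard is additive in treatment and frailty. They note that every other summary of the history defines its own Markov property, but their theorem does not cover these.

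Our main result is a characterization for summaries that evolve according to a differential equation driven by treatment. For a reversible treatment, and under regularity conditions, the conditional and marginal Markov properties hold together if and only if the frailty-dependent part of the hazard is the total time derivative of a function of time, summary and frailty. With no summary beyond current treatment this reduces to additivity. In general it also admits accelerated failure time models. As consequences, we determine which Cox frailty models with cumulative dose retain their Markov property, and show that a marginal model needs at least as many history variables as the rank of the treatment-frailty interaction. The proof also yields a characterization when frailty affects treatment.

We further settle the scope of the current-treatment theorem. As stated, it allows treatments that cannot be discontinued, and for these it is false: a marginal Cox model can be exactly correct in the presence of interaction. We show that the theorem holds precisely when every treatment level can be reached from every other. The original argument has a gap in that case too, so a new proof is needed. Ours gives a sharp inequality between the error of the best current-treatment model and the imbalance of frailty among survivors.

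The two mechanisms in our characterization are individually well known. Additive hazard models are preserved when an independent covariate is omitted \citep{martinussen2013,aalen2015}, although not under effect heterogeneity \citep{post2024}, and accelerated failure time models have a similar robustness \citep{keiding1997}. Models in which survival depends on an exposure path only through its endpoint were introduced by \citet{oakes1995} and studied by \citet{duchesne2003}. History dependence induced by multiplicative frailty has been examined as a source of identification \citep{brinch2007,putter2015}. Our contribution is the necessity of these mechanisms. The proof uses accessibility arguments from control theory \citep{sussmann1972,krener1974} and a Lie algebra of operators similar to the estimation algebra of filtering theory \citep{brockett1980}.

Section~\ref{sec:setup} sets out the framework and Section~\ref{sec:main} presents the main theorem. Section~\ref{sec:current} treats current-treatment models, and Section~\ref{sec:confounding} allows frailty to affect treatment. Section~\ref{sec:examples} gives counterexamples when the regularity conditions fail, and Section~\ref{sec:discussion} concludes. The longer proofs are in the Appendix.

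\section{Notation and preliminaries}
\label{sec:setup}

\subsection{Treatment histories and frailty}

Follow-up takes place on a finite interval $[0,\tau]$. The event time is $T$, and the treatment $A(t)$ takes one of $m<\infty$ levels. The frailty $Z$ is independent of $A(0)$ and takes values in a standard Borel space, so it may be a vector or the path of an exogenous process.

A level $a$ is \emph{initial} if $P(A(0)=a)>0$. Certain changes $a\to b$ between distinct levels are \emph{permitted}. Their intensities are strictly positive and integrable along each history, and other changes do not occur. A \emph{walk} is a sequence of levels linked by permitted changes. We assume that there are finitely many changes during follow-up and that every level can be reached from an initial one. The treatment is \emph{reversible} if there is a walk from every level to every other.

A \emph{regime} $\bar a$ is any right-continuous step function from $[0,\tau]$ to the set of levels. A \emph{history} $\bar a(t)$ consists of a walk $a_1\to\dots\to a_n$ from an initial level and durations $s_1,\dots,s_n>0$ with sum $t\le\tau$. We call $t$ its length and $n$ its number of episodes. ``Almost every history'' means Lebesgue-almost all durations, for each walk.

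We write $\lambda(t\mid\bar a(t),z)$ for the conditional hazard and $\Lambda(t\mid\bar a(t),z)$ for its integral, which is assumed finite. Except in Section~\ref{sec:confounding}, treatment is \emph{locally independent} of $Z$, meaning that its intensities do not depend on $z$. They may depend on the history in any way. The treatment factors then cancel in Bayes' formula, so that expectations given $T\ge t$ and $\bar A(t)=\bar a(t)$ are
\begin{equation}
\label{eq:bayes}
E_{\bar a(t)}u(Z)=\frac{E\{L(\bar a(t),Z)\,u(Z)\}}{E\{L(\bar a(t),Z)\}}
\end{equation}
with $L(\bar a(t),z)=\exp\{-\Lambda(t\mid\bar a(t),z)\}$. The marginal hazard is
\begin{equation}
\label{eq:marginal}
\lambda(t\mid\bar a(t))=E_{\bar a(t)}\lambda(t\mid\bar a(t),Z),
\end{equation}
as in \citet[Lemma 1]{knudsen2025}, and its integral is $-\log E\,L(\bar a(t),Z)$. A function is called \emph{free of $z$} if it does not depend on $z$ once a null set of frailty values has been discarded.

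\subsection{Summaries of the treatment history}

A \emph{summary} is a process $X(t)\in\R^d$, $d\ge0$, whose value under a regime solves
\[
\frac{\d}{\d t}x(t)=f(t,x(t),a(t)),\qquad x(0)=x^0 .
\]
Examples are the cumulative dose ($f=a$), weighted cumulative exposures ($f=w(t,a)$), and the concentration of a drug with first-order elimination ($f=a-kx$). The case $d=0$ corresponds to current-treatment models. The \emph{conditional Markov property} is
\begin{equation}
\label{eq:conditional}
\lambda(t\mid\bar a(t),z)=h(t,x(t),a(t-),z).
\end{equation}
The \emph{marginal Markov property} is that $\lambda(t\mid\bar a(t))=g(t,x(t),a(t-))$ for some measurable function $g$ and almost every history.

Put $y(t)=(t,x(t))$ and $y^0=(0,x^0)$. We call the curve $y(\cdot)$ the trajectory of the regime. Let $\cR$ be the closure of the union of all trajectories. The derivative along a trajectory at level $a$ is the vector field
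\[
F_a=\partial_t+\sum_{i=1}^d f_i(t,x,a)\,\partial_{x_i}.
\]
The Lie bracket of two vector fields is $[V,W]=VW-WV$, and smooth means infinitely differentiable.

\begin{assumption}
\label{as:summary}
(i) The set $\cR$ is compact, and each $F_a$ is smooth on an open set $U\supset\cR$.
(ii) At every point of $\cR$, the $F_a$ and their iterated brackets span $\R^{d+1}$.
(iii) Any two trajectories on $[0,t]$ with the same endpoint are joined by a Lipschitz homotopy in $\cR$ that fixes both ends.
\end{assumption}

Part (ii) says that treatment can move the summary in all $d$ dimensions during any time interval, and part (iii) that two trajectories cannot enclose a hole. Neither involves the hazard or the frailty. The next lemma, proved in Section~\ref{app:summaries}, covers the usual choices.

\begin{lemma}
\label{lem:summaries}
Assumption~\ref{as:summary} holds in each of the following cases.
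\begin{enumerate}
\item[(a)] $d=0$.
\item[(b)] $d=1$, part (i) holds, and $a\mapsto f(y,a)$ is non-constant for each $y\in\cR$.
\item[(c)] $f(t,x,a)=K(t)x+b(t,a)$, with $K$ and $b$ real analytic in $t$ near $[0,\tau]$, after passing to an equivalent summary without redundant coordinates.
\end{enumerate}
\end{lemma}

Finally, a measurable function $u(y,z)$ is \emph{regular} on an open set if it is smooth in $y$ and, for every compact subset $C$ and every derivative $\partial^\alpha$ of order zero or more, $\sup_{y\in C}|\partial^\alpha u(y,Z)|$ has finite moments of all orders. A smooth function multiplied by a gamma or log-normal frailty is regular. Sums, products and derivatives of regular functions are regular.

\section{Conditional and marginal Markov properties for a general summary}
\label{sec:main}

We begin with a sufficient condition. Suppose that, for all histories and all $z$ outside a null set,
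\begin{equation}
\label{eq:decomposition}
\Lambda(t\mid\bar a(t),z)=\int_0^t h_A(s,x(s),a(s))\d s+\phi(t,x(t),z).
\end{equation}
The first term cancels in \eqref{eq:bayes}. The frailty distribution among survivors is then determined by $(t,x(t))$, and \eqref{eq:marginal} gives the marginal Markov property.

If $\phi$ does not depend on $x$, this is the additive model of \citet{knudsen2025}. But \eqref{eq:decomposition} also allows strong interaction on the additive scale. Let treatment be binary and let $x$ be the cumulative dose. The accelerated failure time model of \citet{robins1992}, with a baseline that depends on frailty, is
\[
\Lambda(t\mid\bar a(t),z)=\Lambda_0\Big(\int_0^t\e^{\beta a(s)}\d s,\ z\Big)=\Lambda_0\big(t+(\e^\beta-1)x(t),\ z\big),
\]
which has the form \eqref{eq:decomposition} with $h_A=0$.

The marginal Markov property restricts only one mean of the survivor distribution for each history, so one might expect many further examples in which selection effects happen to cancel. Our main result is that there are none. It is proved in Sections~\ref{app:normal}--\ref{app:theorems}.

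\begin{theorem}
\label{thm:main}
Let treatment be reversible and locally independent of $Z$, and let the summary satisfy Assumption~\ref{as:summary}. Suppose that \eqref{eq:conditional} holds, with $h$ regular on $U$ for each level. Then the following are equivalent:
\begin{enumerate}
\item The marginal Markov property holds.
\item $Z\ind\bar A(t)\mid X(t),\,T\ge t$ for all $t$.
\item The decomposition \eqref{eq:decomposition} holds for some functions $h_A$ and $\phi$.
\end{enumerate}
\end{theorem}

The idea of the proof is that rearranging short episodes of treatment can leave the summary unchanged while reweighting the survivors. Under statement 1, the infinitesimal change in weight has a prescribed mean. Reversibility allows the rearrangement to be performed twice in succession. This also prescribes the second moment, and the resulting variance is zero.

\begin{remark}
Statement 3 involves the distribution of $Z$ only through its null sets. Hence a marginal Markov property that holds in one population holds in every population with the same conditional hazard, locally independent treatment, and a frailty distribution that is absolutely continuous with respect to the first.
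\end{remark}

\begin{remark}
The function $g$ need not use $x$. The theorem therefore also restricts current-treatment Cox models when the individual hazard has memory. Dependence on $x$ can disappear on marginalization only if \eqref{eq:decomposition} holds.
\end{remark}

For specific summaries, statement 3 is easily checked. The following two corollaries are proved in Section~\ref{app:corollaries}.

\begin{corollary}
\label{cor:examples}
Assume the conditions of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Let treatment be binary, let $x$ be the cumulative dose, and write $h_a=h(t,x,a,z)$. The marginal Markov property holds if and only if $\partial_t(h_1-h_0)-\partial_xh_0$ is free of $z$ on $\{0\le x\le t\le\tau\}$.
\item[(b)] Let $x$ be as in Lemma~\ref{lem:summaries}(b), for example a drug concentration, and suppose that $h=h(t,x,z)$. The marginal Markov property holds if and only if $h=h_A(t,x)+h_Z(t,z)$ on $\cR$, for almost every $z$.
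\end{enumerate}
\end{corollary}

Consider the Cox frailty model $h=z\lambda_0(t)\e^{\beta a+\gamma x}$, with $\lambda_0>0$, $(\beta,\gamma)\ne(0,0)$ and non-degenerate $Z$. The condition in (a) becomes $(\e^\beta-1)\lambda_0'=\gamma\lambda_0$. So the marginal hazard is a function of time, current treatment and cumulative dose exactly when, for some $\rho$,
\[
\lambda_0(t)=\lambda_0(0)\e^{\rho t}\qquad\text{and}\qquad\gamma=\rho(\e^\beta-1).
\]
This is the Gompertz accelerated failure time model.

We can also ask how many history variables are needed when the individual hazard depends on current treatment only. Define the \emph{interaction rank} $r$ as the dimension of the linear span of the random variables $h(t,a,Z)-h(t,b,Z)$, over all $t\le\tau$ and all levels $a,b$, modulo constants. Additivity is the case $r=0$.

\begin{corollary}
\label{cor:rank}
Let treatment be reversible and locally independent of $Z$, and let $h=h(t,a,z)$ be regular. If the marginal Markov property holds for a $d$-dimensional summary satisfying Assumption~\ref{as:summary}, then $d\ge r$. Conversely, if $r<\infty$, it holds for a summary consisting of $r$ weighted cumulative exposures.
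\end{corollary}

For instance, let $h=\exp(zt+\beta a)$ with $\beta\ne0$ and $Z$ uniform on $(0,1)$, so that individuals age at different rates but share a hazard ratio. The functions $z\mapsto\e^{zt}$ are linearly independent, so $r=\infty$. No summary satisfying Assumption~\ref{as:summary} gives a correct marginal model, whatever its dimension.

\section{Current-treatment models and reversibility}
\label{sec:current}

Now take $d=0$. Statement 3 is then the integrated form of $h(t,a,z)=h_A(t,a)+h_Z(t,z)$, and the three statements are those of \citet[Theorem 1]{knudsen2025}. In place of reversibility, that theorem assumes only that the levels are \emph{connected} when the direction of permitted changes is ignored. It explicitly allows absorbing levels.

This is not enough. Suppose that everyone starts untreated and that $0\to1$ is the only permitted change. Let $Z$ be standard exponential, and put
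\begin{equation}
\label{eq:counter}
h(t,0,z)=z,\qquad h(t,1,z)=\frac{\e^\beta}{1+t}.
\end{equation}
Untreated survivors have never been treated, so their frailty is exponential with rate $1+t$ and their marginal hazard is $1/(1+t)$. The hazard of the treated does not involve $z$. Hence
\[
\lambda(t\mid\bar a(t))=\frac{\e^{\beta a(t-)}}{1+t},
\]
which is an exact current-treatment Cox model. Yet $h$ is not additive, and survivors who started treatment at time $u$ have exponential frailty with rate $1+u$. Statement 1 holds, while statements 2 and 3 fail.

The original proof shows that two survivor distributions give the same mean to $h(t,a,Z)$, and then lets $h(t,a,\cdot)$ range over all test functions. The hypothesis concerns only the given $h$, so this step is not available, whether or not treatment is reversible. The correct scope is as follows. The results of this section are proved in Appendix~\ref{app:current}.

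\begin{theorem}
\label{thm:current}
Let $d=0$, and let treatment be locally independent of $Z$ with connected levels. If treatment is reversible, statements 1--3 of Theorem~\ref{thm:main} are equivalent for every frailty distribution and every measurable $h\ge0$ with $\int_0^\tau h(t,a,z)\d t<\infty$. If treatment is not reversible, there are a frailty distribution and a regular $h$ for which statement 1 holds and statements 2 and 3 fail.
\end{theorem}

The positive part follows from an inequality that also applies to approximately correct models. For a regime $\bar a$, put
\[
H_{\bar a}=\int_0^\tau h(t,a(t),Z)\d t,\qquad S(\bar a)=E\e^{-H_{\bar a}},\qquad p_{\bar a}=\e^{-H_{\bar a}}/S(\bar a).
\]
Thus $S(\bar a)$ is the survival probability at $\tau$ under the regime, and $p_{\bar a}$ is the density of frailty among survivors relative to its baseline distribution. Define
\[
\varepsilon=\inf_g\sup_{\bar a}\Big|\log S(\bar a)+\int_0^\tau g(t,a(t))\d t\Big|,
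\qquad
B=\sup_{\bar a,\bar a'}\Big\{-\log E\sqrt{p_{\bar a}\,p_{\bar a'}}\Big\},
\]
where $g$ ranges over real functions that are integrable in $t$. The first quantity is the worst-case error of the best current-treatment formula for log survival. The second is the largest Bhattacharyya distance between two survivor distributions.

\begin{proposition}
\label{prop:stability}
For any $h$ as in Theorem~\ref{thm:current}, we have $\varepsilon\ge B/2$. For binary treatment,
\[
B/2\le\varepsilon\le B,
\]
and neither constant can be improved.
\end{proposition}

In particular, if a current-treatment formula gives the correct survival probabilities under all regimes at the single time $\tau$, then there is no interaction during the whole of follow-up.

For irreversible treatment and time-constant individual hazards, additivity is replaced by an independence condition.

\begin{proposition}
\label{prop:irreversible}
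Let $d=0$ and $h(t,a,z)=h_a(z)$, and let treatment be locally independent of $Z$, with any set of permitted changes. The marginal Markov property holds if and only if, for every walk $a_1\to\dots\to a_n$ from an initial level, the variables
\[
h_{a_1}(Z)-h_{a_2}(Z),\ \dots,\ h_{a_{n-1}}(Z)-h_{a_n}(Z),\ h_{a_n}(Z)
\]
are mutually independent.
\end{proposition}

When $0\to1$ is the only permitted change, the individual benefit may thus be heterogeneous, provided that it is independent of the risk that remains under treatment. If $1\to0$ is also permitted, the benefit has to be independent of its own negative, and is therefore constant.

\section{Frailty that also affects treatment}
\label{sec:confounding}

We now drop local independence. Suppose that, given $Z=z$, the hazard is \eqref{eq:conditional} and each permitted change $a\to b$ has intensity $q_{ab}(y,z)$. Let $c_a(y,z)=h(y,a,z)+\sum_bq_{ab}(y,z)$ be the total intensity of leaving level $a$. For a history with changes at $t_1<\dots<t_{n-1}$, formula \eqref{eq:bayes} holds with
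\begin{equation}
\label{eq:likelihood}
L(\bar a(t),z)=\prod_{i=1}^{n-1}q_{a_ia_{i+1}}(y(t_i),z)\,\exp\Big\{-\int_0^tc_{a(s)}(y(s),z)\d s\Big\}.
\end{equation}
Each observed intensity is the $E_{\bar a(t)}$-mean of the corresponding conditional one. The following result is proved together with Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:confounding}
Let treatment be reversible and let Assumption~\ref{as:summary} hold. Suppose that $h$ and the $q_{ab}$ are regular on $U$, with $q_{ab}>0$. Then the following are equivalent:
\begin{enumerate}
\item For almost every history, the observed hazard and the observed treatment intensities are functions of $(t,x(t),a(t-))$.
\item $Z\ind\bar A(t)\mid X(t),\,A(t-),\,T\ge t$ for all $t$.
\item There are functions $q^0_{ab}(y)$, $c^0_a(y)$ and $\phi_a(y,z)$ such that, for $z$ outside a null set, $\phi_a(y^0,z)=0$ for each initial level $a$, each $\phi_a$ is absolutely continuous along trajectories, and
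\begin{equation}
\label{eq:doob}
q_{ab}(y,z)=q^0_{ab}(y)\,\e^{\phi_a(y,z)-\phi_b(y,z)},\qquad
c_a(y(t),z)=c_a^0(y(t))+\frac{\d}{\d t}\phi_a(y(t),z).
\end{equation}
The first identity holds at every point of every trajectory, and the second on every interval spent at level $a$.
\end{enumerate}
\end{theorem}

Statement 3 says that the frailty strata are Doob transforms of one process. The relation between such transforms and equality of bridges, which is the content of statement 2, is classical \citep{fitzsimmons1998}. For jump processes it is expressed through products of intensities around closed walks \citep{conforti2017}, which we also use. \citet{campbell2026} study a related condition for posteriors in binary diffusion experiments. The point here is that statement 1, which concerns observed intensities only, forces this structure.

\begin{remark}
Suppose that treatment is randomized over all levels at baseline, and that frailty acts proportionally on later changes, so that $q_{ab}(y,z)=\alpha_{ab}(y)\rho_{ab}(z)$. Under statement 1, the first identity in \eqref{eq:doob} at $y^0$ shows that every $\rho_{ab}$ is free of $z$. Local independence is then a consequence of the observed Markov property, and Theorem~\ref{thm:main} gives \eqref{eq:decomposition}.
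\end{remark}

\section{Consequences of dropping the regularity conditions}
\label{sec:examples}

Theorem~\ref{thm:current} needs no smoothness, so it is natural to ask whether Theorem~\ref{thm:main} does. In fact, no fixed number of derivatives suffices for all $d$. In both examples below, treatment is binary, reversible and locally independent of $Z$.

Fix an integer $k\ge1$. Let $Z=\{V_j\}$ be a unit-rate Poisson process on $[0,\tau]$, and put $h(t,a,Z)=a\sum_j(V_j-t)_+^k$. This hazard has $k-1$ continuous derivatives, whose suprema have moments of all orders. Its integral is $\sum_jG_t(V_j)$, where $G_t(v)=\int_0^ta(s)(v-s)_+^k\d s$. By the Laplace functional of the Poisson process, the marginal cumulative hazard is $\int_0^\tau(1-\e^{-G_t(v)})\d v$, and so
\[
\lambda(t\mid\bar a(t))=a(t-)\int_t^\tau(v-t)^k\e^{-G_t(v)}\d v .
\]
For $v\ge t$, $G_t(v)$ depends on the history only through $x_i(t)=\int_0^ts^ia(s)\d s$, $i=0,\dots,k$. Statement 1 of Theorem~\ref{thm:main} therefore holds for this summary, which is covered by Lemma~\ref{lem:summaries}(c). On the other hand, a continuous map from an open subset of $\R^{k+2}$ to $\R^{k+1}$ is never injective. So two different histories of length $t$ with $k+2$ changes have the same summary. Their functions $G_t$ and $\tilde G_t$ differ, because the derivative of $G_t$ of order $k+1$ is $k!\,a(v)$ almost everywhere on $(0,t)$. The difference between their conditional cumulative hazards has variance $\int_0^\tau(G_t-\tilde G_t)^2\d v>0$, so statement 3 fails.

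Nor can Assumption~\ref{as:summary}(ii) be omitted. Let $\tau=3$, and let $w_1,w_2\ge0$ be non-zero smooth functions supported in $(0,1)$ and $(2,3)$, respectively. Put $w=w_1+w_2$, and take $x(t)=\int_0^tw(s)a(s)\d s$ as the summary. Let $h=a\{w_1(t)Z_1+w(t)Z_2\}$ with $Z_1,Z_2$ independent standard exponentials. With $x_1(t)=\int_0^tw_1(s)a(s)\d s$, the conditional cumulative hazard is $x_1Z_1+xZ_2$. Since $x_1=x$ whenever $w_1\ne0$, the marginal hazard is $a(w_1+w)/(1+x)$, and statement 1 holds. Statement 3 fails because $x(3)$ does not determine $x_1(3)$. All conditions of Theorem~\ref{thm:main} other than (ii) are satisfied.

\section{Discussion}
\label{sec:discussion}

\citet{knudsen2025} argued that a current-treatment model rests on a strong assumption about unmeasured heterogeneity. Our results establish their conclusion for reversible treatments and show how it changes for richer models. Adding a summary of past treatment helps exactly when that summary determines the differences in accumulated risk between frailty strata. Additive hazard and accelerated failure time models have this property by construction. A Cox frailty model with cumulative dose has it only in the Gompertz case described in Section~\ref{sec:main}.

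For treatments that cannot be undone, such as surgery, the conclusion is different. A marginal Markov property is then compatible with heterogeneous effects on the additive scale, and should not be read as evidence against them.

Some questions remain. Our characterization for irreversible treatment is limited to time-constant individual hazards. Summaries with resets or delays, such as the dose in a moving window, lie outside the framework. Assumption~\ref{as:summary}(iii) is used only to pass from a local to a global statement, and we have not determined how far it can be weakened.

\appendix

\section{Results on general summaries}

We use two elementary facts. First, under Assumption~\ref{as:summary}(i), $f$ is bounded and Lipschitz on $\cR$. By Gronwall's inequality, two trajectories differ by at most a constant times the measure of the set on which their regimes differ.

Second, take regimes $\bar a,\bar a'$ and $\pi\in[0,1]$, and divide $[0,\tau]$ into $n$ equal intervals. Let $\bar a_n$ follow $\bar a$ on the first fraction $\pi$ of each interval and $\bar a'$ on the rest. If each $u(\cdot,a)$ is integrable, then
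\begin{equation}
\label{eq:alternate}
\int_0^tu(s,a_n(s))\d s\ \longrightarrow\ \pi\int_0^tu(s,a(s))\d s+(1-\pi)\int_0^tu(s,a'(s))\d s .
\end{equation}
This is the chattering principle of control theory. It is clear for step functions and follows in general by approximation in $L^1$.

\subsection{Proof of Lemma~\ref{lem:summaries}}
\label{app:summaries}

Trajectories are uniformly Lipschitz, so the section of $\cR$ at time $t$ is the closure of the set of attainable values $x(t)$. If all sections are convex, linear interpolation between two trajectories gives (iii). Case (a) is immediate.

In case (b), at each point of $\cR$ two of the $F_a$ differ by a non-zero multiple of $\partial_x$, which gives (ii). If we follow one regime until time $u$ and another thereafter, then $x(t)$ is continuous in $u$. Hence the sections are intervals.

In case (c), fix a level $o$, and let $x_o(t)$ be the summary under the constant regime $o$. Let $\Psi'=K\Psi$ with $\Psi(0)$ the identity. Then
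\[
\xi(t)=\Psi(t)^{-1}\{x(t)-x_o(t)\}=\int_0^tw(s,a(s))\d s,\qquad w(s,a)=\Psi(s)^{-1}\{b(s,a)-b(s,o)\}.
\]
The pairs $(t,x(t))$ and $(t,\xi(t))$ determine each other smoothly. Regard $\xi$ as a summary with values in the linear span $W$ of all the $w(s,a)$. Part (i) is clear. In these coordinates $F_o=\partial_t$, and repeated brackets of $F_o$ with $F_a-F_o$ produce all time derivatives of $w(t,a)$. A linear functional that annihilates $w(t,a)$ and all these derivatives at one time annihilates $w(s,a)$ for every $s$, by analyticity. So these vectors span $W$, which gives (ii). The sections are convex by \eqref{eq:alternate}. \qed

\subsection{Normal histories}
\label{app:normal}

For a fixed walk, the endpoint $y(t)$ is a smooth function of the durations, also where some durations are zero. The \emph{rank} of a history is the rank of the differential of this map. A history is \emph{normal} if it has rank $d+1$ and length less than $\tau$. Let $\Omega\subset\cR$ be the set of endpoints of normal histories. It is open. Flows are local diffeomorphisms, so any continuation of a normal history that ends before $\tau$ is normal.

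The next lemma adapts the argument of \citet{krener1974} to restricted changes of treatment.

\begin{lemma}
\label{lem:normal}
Let treatment be reversible and let Assumption~\ref{as:summary} hold.
\begin{enumerate}
\item[(a)] There are normal histories of arbitrarily small length with at most $1+dm$ episodes.
\item[(b)] Given a normal history, an initial level $a$ and a level $b$, there is a normal history with the same endpoint that starts at $a$, ends at $b$, and has at most $2m$ more episodes.
\item[(c)] $\Omega$ is dense in $\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $\delta\in(0,\tau)$. A history with one episode has rank 1. It suffices to show that a history of length less than $\delta$ and rank $k\le d$ can be replaced by one of length less than $\delta$, with higher rank and at most $m$ more episodes.

If the rank is higher at some nearby durations, we are done. Otherwise it is locally constant, and the nearby endpoints form a $k$-dimensional submanifold $M\subset\cR$. If all $F_b$ were everywhere tangent to $M$, their brackets would be too, contradicting (ii). So, after a small change of durations, some $F_b$ is not tangent to $M$ at the endpoint. Append a walk ending at $b$. When the new durations are zero, the image of the differential contains both $F_b$ and the tangent space of $M$. The rank thus exceeds $k$, and this persists for small positive durations.

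(b) Prefix a walk from $a$ and append a walk to $b$, with zero durations. The endpoint map has full rank in the original durations. By the implicit function theorem, we can make the new durations positive and adjust the original ones so that the endpoint and the rank are unchanged.

(c) Take a regime and $t\in(0,\tau)$. Replace its beginning by a short normal history, and insert short walks wherever a change is not permitted. This gives normal histories of length $t$ that differ from the regime on sets of arbitrarily small measure. Their endpoints converge to $y(t)$.
\end{proof}

\subsection{A path-independence result}
\label{app:key}

Theorems~\ref{thm:main} and~\ref{thm:confounding} both follow from the next proposition, in which no relation between $c_a$ and $q_{ab}$ is assumed.

\begin{proposition}
\label{prop:key}
Let treatment be reversible and let Assumption~\ref{as:summary} hold. Let $c_a$ and $q_{ab}>0$ be regular on $U$, with $c_a\ge0$ on $\cR$, and define $E_{\bar a(t)}$ by \eqref{eq:bayes} and \eqref{eq:likelihood}. Suppose that there are measurable functions $\hat c_a$ and $\hat q_{ab}$ such that
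\begin{equation}
\label{eq:hypothesis}
E_{\bar a(t)}c_a(y,Z)=\hat c_a(y),\qquad E_{\bar a(t)}q_{ab}(y,Z)=\hat q_{ab}(y)
\end{equation}
for almost every history, where $y$ is its endpoint and $a$ its last level. Then statement 3 of Theorem~\ref{thm:confounding} holds.
\end{proposition}

\begin{proof}
Let $u$ be regular on $\Omega$. Near a normal history, $E\{L\,u(y,Z)\}$ is a smooth function of the durations and may be differentiated under the expectation. Indeed, the exponential in \eqref{eq:likelihood} is at most 1, and every derivative of $Lu$ is locally bounded by a polynomial in variables with moments of all orders. The same bounds justify the limits below.

Let $\cP_a$ be the space of regular functions $u$ on $\Omega$ for which there is a smooth function $\hat u$ on $\Omega$ such that
\[
E_{\bar a(t)}u(y,Z)=\hat u(y)
\]
for every normal history with last level $a$, where $y$ is its endpoint. For given $a$, the function $\hat u$ is unique by Lemma~\ref{lem:normal}(b). Let $\cN_a$ be the subspace on which $\hat u=0$. Note that $1\in\cP_a$.

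\emph{Step 1: $c_a$ and $q_{ab}$ belong to $\cP_a$.}
Near a normal history with last level $a$, we can replace the durations by smooth coordinates $(y,\sigma)$ ranging over a product of boxes. The mean $E_{\bar a(t)}c_a(y,Z)$ is smooth in $(y,\sigma)$ and equals $\hat c_a(y)$ almost everywhere. By Fubini's theorem and continuity, it does not depend on $\sigma$ and is locally a smooth version of $\hat c_a$. Two such versions agree almost everywhere on their common domain, and hence everywhere on it. They therefore define one smooth function on $\Omega$, which we again call $\hat c_a$. The same argument applies to $q_{ab}$.

\emph{Step 2: compatible operators.}
Call a linear operator \emph{compatible from $b$ to $a$} if it maps $\cP_b$ into $\cP_a$ and $\cN_b$ into $\cN_a$. If $a=b$, call it compatible at $a$. Compatibility is preserved by sums, by compositions with matching levels, and by multiplication with smooth functions of $y$ alone.

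For $u\in\cP_a$, differentiate the identity $E(Lu)=\hat u\,E(L)$ with respect to the last duration and divide by $E(L)$. This gives
\[
E_{\bar a(t)}(F_au-c_au)=F_a\hat u-\hat c_a\hat u ,
\]
so $F_a-c_a$ is compatible at $a$.

For a permitted change $a\to b$ and $u\in\cP_b$, append an episode at level $b$ to a normal history with last level $a$, and let its duration tend to zero. In the limit,
\[
E(Lq_{ab}u)=\hat u\,E(Lq_{ab})=\hat u\,\hat q_{ab}\,E(L).
\]
So multiplication by $q_{ab}$ is compatible from $b$ to $a$.

The central observation is the following:
\begin{equation}
\label{eq:central}
\text{if multiplication by $u$ is compatible at some level, then $u$ is free of $z$ on $\Omega$.}
\end{equation}
To prove it, call the level $a$. We have $u=u\cdot1\in\cP_a$, so $u-\hat u\in\cN_a$, and hence $u(u-\hat u)\in\cN_a$. This says that $u(y,Z)$ has variance zero under $E_{\bar a(t)}$. Since $L>0$, the variable $u(y,Z)$ is almost surely constant for each $y\in\Omega$. A countable dense set of points and continuity in $y$ give a single null set, which proves \eqref{eq:central}. If $u$ is continuous in $y$ on $\cR$, it is free of $z$ on all of $\cR$ by Lemma~\ref{lem:normal}(c).

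We apply \eqref{eq:central} to countably many functions. We discard the union of the null sets and let $z_0$ be a fixed remaining value.

\emph{Step 3: removing the jumps.}
Fix an initial level $o$. Multiplication by the product of the $q_{ab}$ along a closed walk at $o$ is compatible at $o$. Every such product is therefore free of $z$ on $\cR$.

For each level $a$, let $Q_a$ be the product along a fixed walk from $o$ to $a$, and $Q_a^*$ the product along a fixed walk from $a$ to $o$, with $Q_o=Q_o^*=1$. Both $Q_aq_{ab}Q_b^*$ and $Q_bQ_b^*$ come from closed walks, so
\begin{equation}
\label{eq:gauge}
q_{ab}\,Q_a/Q_b\quad\text{is free of $z$ on }\cR .
\end{equation}
Multiplication by $Q_a$ is compatible from $a$ to $o$. Multiplication by $1/Q_a=Q_a^*/(Q_aQ_a^*)$ is compatible from $o$ to $a$, since the denominator is free of $z$. Hence all the operators
\[
D_a=Q_a\,(F_a-c_a)\,Q_a^{-1}=F_a-\tilde c_a,\qquad \tilde c_a=c_a+F_a\log Q_a,
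\]
are compatible at $o$.

We also claim that $Q_a(y^0,z)$ is free of $z$ when $a$ is initial. By Lemma~\ref{lem:normal}(a,b), there are pairs of normal histories with a common endpoint and last level $o$, one starting at $o$ and the other at $a$, whose lengths tend to zero and whose numbers of episodes are bounded. Along a subsequence the two walks are fixed. For the first walk, $L$ converges to a closed-walk product at $y^0$, which is a constant. For the second, it converges to a constant divided by $Q_a(y^0,Z)$. Since $Q_a=Q_a\cdot1\in\cP_o$, the two histories in each pair give the same mean to $Q_a$. In the limit,
\[
E\,Q_a(y^0,Z)=\frac{1}{E\{1/Q_a(y^0,Z)\}} .
\]
This is equality in Jensen's inequality, which proves the claim.

\emph{Step 4: path independence.}
For vector fields $V,W$ and functions $u,v$, the commutator of the operators $V-u$ and $W-v$ is
\[
[V-u,\,W-v]=[V,W]-(Vv-Wu).
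\]
Write $\partial_0=\partial_t$ and $\partial_i=\partial_{x_i}$. By (ii), compactness and a partition of unity, each $\partial_i$ is, near $\cR$, a finite combination of the $F_a$ and their iterated brackets, with coefficients that are smooth functions of $y$. Form the same combination of the $D_a$ and their commutators. The result is an operator $\partial_i-\omega_i$ that is compatible at $o$, where $\omega_i(y,z)$ is smooth in $y$ near $\cR$.

Let $F_a^i$ denote the components of $F_a$. The operators
\[
[\partial_i-\omega_i,\,\partial_j-\omega_j]=-(\partial_i\omega_j-\partial_j\omega_i),
\qquad
D_a-\sum_iF_a^i(\partial_i-\omega_i)=-\Big(\tilde c_a-\sum_iF_a^i\omega_i\Big)
\]
are compatible at $o$, and both are multiplication operators. By \eqref{eq:central}, the right-hand sides are free of $z$ on $\cR$. The one-form $\theta_z=\sum_i\{\omega_i(y,z)-\omega_i(y,z_0)\}\d y_i$ thus satisfies
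\begin{equation}
\label{eq:closed}
\d\theta_z=0,\qquad\theta_z(F_a)=\tilde c_a(y,z)-\tilde c_a(y,z_0)\qquad\text{on }\cR .
\end{equation}
Apply Stokes' theorem to the Lipschitz homotopy in (iii). It shows that the integral of $\theta_z$ along a trajectory depends only on its endpoint $y$. Call this integral $\Phi(y,z)$, and define
\[
\phi_a(y,z)=\Phi(y,z)-\log\frac{Q_a(y,z)}{Q_a(y,z_0)},\qquad
q_{ab}^0(y)=q_{ab}(y,z_0),\qquad c_a^0(y)=c_a(y,z_0).
\]
Each $\phi_a$ is absolutely continuous along trajectories. The first identity in \eqref{eq:doob} follows from \eqref{eq:gauge}. The second follows from \eqref{eq:closed} and the definition of $\tilde c_a$. Finally, $\Phi(y^0,z)=0$, so the claim in Step 3 gives $\phi_a(y^0,z)=0$ for each initial level $a$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:confounding}}
\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
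$1\implies3$: Apply Proposition~\ref{prop:key} with $c_a=h(\cdot,a,\cdot)$ and $q_{ab}=1$. Then $L=\e^{-\Lambda}$, and \eqref{eq:hypothesis} is statement 1. All $Q_a$ equal 1, so all $\phi_a$ equal $\Phi$. Integrating the second identity in \eqref{eq:doob} gives \eqref{eq:decomposition} with $h_A=h(\cdot,\cdot,z_0)$ and $\phi=\Phi$.

$3\implies2$: By \eqref{eq:bayes}, the density of frailty among survivors is proportional to $\e^{-\phi(t,x(t),z)}$, which depends on the history only through $(t,x(t))$.

$2\implies1$: In \eqref{eq:marginal}, the distribution of $Z$ is determined by $(t,x(t))$ and the integrand by $(t,x(t),a(t-))$.

The last two implications use neither reversibility, regularity nor Assumption~\ref{as:summary}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:confounding}]
Statement 1 gives \eqref{eq:hypothesis}, so it implies statement 3 by Proposition~\ref{prop:key}. Under statement 3, the terms involving the $\phi_a$ telescope in \eqref{eq:likelihood}. Thus $L$ is $\exp\{-\phi_{a(t-)}(y(t),z)\}$ times a factor free of $z$, which gives statement 2. Under statement 2, averaging the conditional intensities gives statement 1.
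\end{proof}

\subsection{Proofs of the corollaries}
\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
We use Step 4 above with $q_{ab}=1$.

(a) Here $D_0=\partial_t-h_0$ and $D_1-D_0=\partial_x-(h_1-h_0)$, so we may take $\omega_0=h_0$ and $\omega_1=h_1-h_0$. The stated condition is $\d\theta_z=0$ on $\cR$. It is necessary by \eqref{eq:closed}, and it implies \eqref{eq:decomposition} by Stokes' theorem.

(b) Sufficiency is immediate. For necessity, \eqref{eq:closed} shows that $\theta_z(F_a)=h(y,z)-h(y,z_0)$ for every $a$. At each point two of the $F_a$ differ by a non-zero multiple of $\partial_x$, so $\theta_z=\{h(y,z)-h(y,z_0)\}\d t$ on $\cR$. Since $\d\theta_z=0$, this difference has zero derivative in $x$ on $\Omega$, and by continuity on $\cR$. The sections of $\cR$ are intervals, so the difference is a function of $(t,z)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
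Suppose that the marginal Markov property holds and that $r>d$. Discard the null set on which \eqref{eq:decomposition} fails. Contrasts along permitted changes span all contrasts. We can therefore choose times $t_i$ and permitted changes $a_i\to b_i$ such that
\[
\Delta_i(z)=h(t_i,a_i,z)-h(t_i,b_i,z),\qquad i=1,\dots,d+1,
\]
are linearly independent modulo constants. There are then values $z_0,\dots,z_{d+1}$ for which the matrix with entries $\Delta_i(z_j)-\Delta_i(z_0)$, $1\le i,j\le d+1$, is invertible. By continuity, we may take the $t_i$ distinct and in $(0,\tau)$.

By reversibility, some history of length $\tau$ changes from $a_i$ to $b_i$ at $t_i$ for each $i$. Vary these $d+1$ times and keep the other times of change fixed. The vector
\[
\big(\Lambda(\tau\mid\bar a(\tau),z_j)-\Lambda(\tau\mid\bar a(\tau),z_0)\big)_{j=1}^{d+1}
\]
has the above matrix as its Jacobian, so it is a locally injective function of the times. By \eqref{eq:decomposition}, it is determined by $x(\tau)$. Hence $x(\tau)$ is a continuous injection from an open subset of $\R^{d+1}$ into $\R^d$, which contradicts invariance of domain.

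Conversely, let $W_1(Z),\dots,W_r(Z)$ be a basis of the contrasts modulo constants, and fix a level $o$. Then, almost surely,
\[
h(t,a,Z)-h(t,o,Z)=h_A(t,a)+\sum_{i=1}^rw_i(t,a)W_i(Z).
\]
The coefficients are linear combinations of the mean of the left-hand side and its covariances with the $W_i$, so they are smooth in $t$. By continuity, the identity holds for all $t$ outside one null set. With $x_i(t)=\int_0^tw_i(s,a(s))\d s$, we obtain \eqref{eq:decomposition} for $\phi=\int_0^th(s,o,z)\d s+\sum_ix_iW_i(z)$.
\end{proof}

\section{Results on current-treatment models}
\label{app:current}

\subsection{Proof of Proposition~\ref{prop:stability}}

Fix $g$ and put $\eta(\bar a)=\log S(\bar a)+\int_0^\tau g(t,a(t))\d t$. Let $\bar a_n$ alternate between $\bar a$ and $\bar a'$ with $\pi=1/2$. By \eqref{eq:alternate} and bounded convergence,
\[
S(\bar a_n)\to E\e^{-(H_{\bar a}+H_{\bar a'})/2}=\sqrt{S(\bar a)S(\bar a')}\;E\sqrt{p_{\bar a}\,p_{\bar a'}} .
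\]
Applying \eqref{eq:alternate} to $g$ as well, we find
\[
-\log E\sqrt{p_{\bar a}\,p_{\bar a'}}=\tfrac12\eta(\bar a)+\tfrac12\eta(\bar a')-\lim_n\eta(\bar a_n)\le2\sup|\eta| .
\]
Hence $B\le2\varepsilon$.

Now let treatment be binary, and let $1-\bar a$ be the complementary regime. The variable $H_*=(H_{\bar a}+H_{1-\bar a})/2$ does not depend on $\bar a$. Let $E_*$ denote expectation under the density proportional to $\e^{-H_*}$. Since $0\le H_{\bar a}\le2H_*$, the function $g(t,a)=E_*h(t,a,Z)$ is integrable in $t$. Jensen's inequality gives
\[
J(\bar a)=\log E_*\e^{-(H_{\bar a}-H_*)}+E_*(H_{\bar a}-H_*)\ge0,
\]
while direct calculation gives
\[
J(\bar a)+J(1-\bar a)=-2\log E\sqrt{p_{\bar a}\,p_{1-\bar a}}\le2B .
\]
So $0\le J\le2B$. For this $g$, the functions $\eta$ and $J$ differ by a constant. Adding a suitable constant to $g$ yields $|\eta|\le B$.

For sharpness, take $\tau=1$ and $h=az$, and put $\kappa(x)=\log E\e^{-xZ}$ for $x\in[0,1]$. Then
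\[
B=\max_{x,x'}\Big\{\frac{\kappa(x)+\kappa(x')}2-\kappa\Big(\frac{x+x'}2\Big)\Big\},\qquad
\varepsilon=\frac12\max_x\{(1-x)\kappa(0)+x\kappa(1)-\kappa(x)\}.
\]
In the second formula, the upper bound follows by shifting the chord of the convex function $\kappa$. The lower bound follows as in the first part of the proof, by alternating between the two constant regimes in proportions $1-x$ and $x$.

Fix $\delta\in(0,1/2]$, and let $Z\in\{0,n\}$ with $P(Z=n)/P(Z=0)=\e^{n\delta}$. As $n\to\infty$, $\kappa(x)/n$ converges uniformly to $(\delta-x)_+-\delta$. Thus $B/n\to\delta/2$ and $\varepsilon/n\to\delta(1-\delta)/2$, so that $\varepsilon/B\to1-\delta$. Taking $\delta=1/2$ and letting $\delta\to0$ give the two constants. \qed

\subsection{Proof of Theorem~\ref{thm:current}}

Let treatment be reversible. We have already shown $3\implies2\implies1$. Assume statement 1, where we may take $g\ge0$. By Fubini's theorem, for each walk and almost all times of change, the resulting history of length $\tau$ satisfies
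\begin{equation}
\label{eq:integrated}
-\log S(\bar a)=\int_0^\tau g(t,a(t))\d t .
\end{equation}
The left-hand side is at most $-\log E\exp\{-\sum_a\int_0^\tau h(t,a,Z)\d t\}<\infty$. Histories that reach level $a$ arbitrarily early and stay there show that $g(\cdot,a)$ is integrable. By dominated convergence, both sides of \eqref{eq:integrated} are then continuous under convergence of regimes in measure. Reversibility allows any regime to be approximated in this sense by histories satisfying \eqref{eq:integrated}. Hence $\varepsilon=0$, and $B=0$ by Proposition~\ref{prop:stability}.

Equality in the Cauchy--Schwarz inequality now gives $p_{\bar a}=p_{\bar a'}$, so $H_{\bar a}-H_{\bar a'}$ is almost surely constant for any two regimes. Compare a constant regime $o$ with the regime that equals $a$ before time $t$ and $o$ afterwards. This shows that
\[
\int_0^t\{h(s,a,Z)-h(s,o,Z)\}\d s
\]
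is almost surely constant. Rational $t$ and continuity give a single null set for all $t$ and $a$. For $z_0$ outside it, \eqref{eq:decomposition} holds with $h_A(t,a)=h(t,a,z_0)-h(t,o,z_0)$ and $\phi(t,z)=\int_0^th(s,o,z)\d s$.

Now let treatment be connected but not reversible. Some permitted change $a\to b$ has no return walk, since otherwise connectedness would imply reversibility. Let $\mathcal B$ consist of $b$ and the levels that can be reached from it. This set cannot be left and does not contain $a$. Let $Z$ be standard exponential, and use the first hazard in \eqref{eq:counter} outside $\mathcal B$ and the second inside. A history that ends outside $\mathcal B$ has never been inside, so statement 1 holds exactly as in that example. Since $a$ can be reached from an initial level, entry into $\mathcal B$ has positive density at every time $u\in(0,\tau)$. Survivors who entered at time $u$ have exponential frailty with rate $1+u$. Thus statement 2 fails, and so does statement 3. \qed

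\subsection{Proof of Proposition~\ref{prop:irreversible}}

Fix a walk, and denote the listed variables by $\Delta_1,\dots,\Delta_n$. For a history with changes at $t_1<\dots<t_{n-1}$ and length $t_n$, the conditional cumulative hazard is $\sum_it_i\Delta_i$. The function
\[
\ell(t_1,\dots,t_n)=\log E\exp\Big(-\sum_it_i\Delta_i\Big)
\]
is finite, and hence smooth, on the open set $\{0<t_1<\dots<t_n<\tau\}$. The marginal hazard is $-\partial\ell/\partial t_n$.

If the $\Delta_i$ are independent, this hazard is minus the derivative of $\log E\e^{-t\,h_{a_n}(Z)}$ at $t=t_n$. It depends only on $(t_n,a_n)$, which proves sufficiency.

Conversely, the marginal Markov property and continuity show that $\partial\ell/\partial t_n$ depends only on $t_n$. Integrating from $t_n=t_{n-1}$ and using induction on $n$, we see that $\ell$ is a sum of functions of the separate $t_i$. Fix a point $t^*$ of the open set, and let $P^*$ have density proportional to $\exp(-\sum_it_i^*\Delta_i)$ with respect to $P$. Under $P^*$, the joint moment generating function of the $\Delta_i$ is finite and factorizes near the origin, so they are independent. The density of $P$ with respect to $P^*$ is a product of functions of the separate $\Delta_i$. They are therefore independent under $P$ as well. \qed

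\end{document}
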